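\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Convergence Proof for\\ Decentralized Min-Max Optimization with Gradient Tracking}
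\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of You, Huang and Pu for Distributed Stochastic Gradient Tracking Ascent (DSGTA) on nonconvex strongly concave problems. The proof uses neither a Lyapunov function nor an estimate of the gradient tracking error. We bound the gradient bias by the consensus error, bound the consensus error by the bias, and substitute one inequality into the other. The theorem follows with smaller constants and for a wider range of stepsizes. In particular, the ascent stepsize can be chosen independently of the network.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Min-max problems arise when a model is trained against an adversary, as in generative adversarial networks and robust learning. If the data are spread over $n$ agents, each agent may face an adversary of its own. This leads to the problem studied by You, Huang and Pu \cite{YHP}:
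\begin{equation}
\label{eq:P}
\min_{x\in\R^d}\Phi(x):=\frac1n\sum_{i=1}^n\Phi_i(x),\qquad \Phi_i(x):=\max_{y_i\in\cY_i}f_i(x,y_i).
\end{equation}
The function $f_i$ and the set $\cY_i$ are private to agent $i$. Each $f_i$ is $L$-smooth, possibly nonconvex in $x$, and $\mu$-strongly concave in $y_i$. We write $\kappa:=L/\mu$.

The DSGTA method of \cite{YHP} combines gradient tracking in $x$ with one local projected ascent step in $y_i$. Its exact-gradient version is called DGTA. The main result \cite[Theorem 4.1]{YHP} is an explicit bound on $\frac1T\sum_{t<T}\E\norm{\nabla\Phi(\bar x^t)}^2$ along the averaged iterates $\bar x^t$. On a fixed network, it shows that $\cO(\kappa^2\varepsilon^{-2})$ iterations and $\cO(\kappa^3\varepsilon^{-4})$ samples per agent bring this quantity below $\varepsilon^2$. Our aim is a simpler proof of that theorem, numerical constants included.

\subsection{Related Works}

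In the centralized setting, Lin, Jin and Jordan \cite{LJJ} analyze gradient descent ascent as an inexact gradient method on $\Phi$, by following the distance from $y^t$ to the moving maximizer. We keep this viewpoint. For the projected step we use the classical three-point argument, and absorb the noise as in Lan \cite{Lan}.

For decentralized minimization, gradient tracking is studied in \cite{DLS,NOS,PN}, among many other works. We borrow several ideas from this literature. Nedi\'c, Olshevsky and Shi \cite{NOS} close a cycle of inequalities between norms of whole sequences, which is known as a small-gain argument. Xin, Khan and Kar \cite{XKK} bound errors summed over time in the nonconvex stochastic case. Alghunaim and Yuan \cite{AY} center the error dynamics at gradients evaluated at the averaged iterate. Koloskova, Lin and Stich \cite{KLS} unroll the tracking recursion over windows of iterations and exhibit the coefficients $m\lambda^m$, where $\lambda$ is the mixing rate. Closest to our Lemma~\ref{lem:cons} is the work of Alghunaim, Cai and Sayed \cite[Lemmas 3 and 6]{ACS} on strongly convex minimization. They write the consensus error as an exact convolution, with gain of order $(1-\lambda)^{-2}$ for general perturbations and $(1-\lambda)^{-3}$ for the noise variance.

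For Problem \eqref{eq:P}, the earlier method of \cite{THL} runs an inner loop on $y_i$. The only analysis of DSGTA that we know is the one in \cite{YHP}. It derives four coupled one-step recursions, for the objective value, the ascent error, the consensus error and the tracking error. It then combines them in a Lyapunov function, whose three weights are found by solving a system of inequalities.

\subsection{Main Contribution}

Firstly, we replace that system by two inequalities between two numbers. The quantity that makes this possible is the local \emph{bias}
\[
r_i^t:=\nabla_xf_i(x_i^t,y_i^t)-\nabla\Phi_i(\bar x^t).
\]
The variables $y_i$ affect the descent of $\Phi$ and the consensus error only through the bias. We therefore never estimate the tracking error, the increments $x_i^{t+1}-x_i^t$ and $y_i^{t+1}-y_i^t$, or the correlation between the tracker and the noise. All of these are needed in \cite{YHP}.

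Secondly, our ascent estimate evaluates $f_i$ only at feasible points. This avoids a step of the original proof that can fail when the constraint is active (Remark~\ref{rem:feasible}).

Thirdly, the shorter argument proves somewhat more. One stepsize condition of \cite{YHP} disappears, the other three are relaxed, and the complexity improves as shown in Table~\ref{tab:comp}.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}ccc@{}}
\toprule
Analysis & Bound on $\eta_y$ & Iteration Complexity\\ \midrule
\cite{YHP} & $\frac{\sqrt{1-\lambda^2}}{9(L+\mu)}$ & $\cO\Bigl(\frac{\kappa^2}{\sqrt{1-\lambda}\,\varepsilon^2}+\frac{\kappa}{(1-\lambda)^2\varepsilon^2}\Bigr)$\\[6pt]
This work & $\frac1{2L}$ & $\cO\Bigl(\frac{\kappa^2}{\varepsilon^2}+\frac{\kappa}{(1-\lambda)^2\varepsilon^2}\Bigr)$\\ \bottomrule
\end{tabular}
\caption{Guarantees for DGTA with ascent stepsize $\eta_y$, when all agents start from the same $x^0$.}
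\label{tab:comp}
\end{table}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean or Frobenius norm and $\norm{\cdot}_2$ for the spectral norm. A bold letter $\bu$ denotes a family $(u_1,\dots,u_n)$ with one vector per agent. When all $u_i$ lie in $\R^d$, we view $\bu$ as the $n\times d$ matrix with rows $u_i^\top$ and set $\bar u:=\frac1n\sum_iu_i$. With $J:=\one\one^\top/n$ and $\Pi:=I-J$, the family $\Pi\bu$ consists of the deviations $u_i-\bar u$.

Fix a horizon $T\ge1$. For a random family $\bu$, and for a sequence $(\bu^t)$ of such families, put
\[
|\bu|^2:=\frac1n\sum_{i=1}^n\E\norm{u_i}^2,\qquad \norm{\bu}_T^2:=\frac1T\sum_{t=0}^{T-1}|\bu^t|^2.
\]
A single vector $u$ counts as $n$ equal copies, so that $|u|^2=\E\norm{u}^2$. Both $|\cdot|$ and $\norm{\cdot}_T$ are $L^2$ norms and obey the triangle inequality. Also $|\bar u|\le|\bu|$, and $|M\bu|\le\norm{M}_2|\bu|$ for a deterministic matrix $M$.

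\subsection{Organization}

Section~\ref{sec:setup} recalls the setting and the algorithms. Section~\ref{sec:pre} states three estimates, from which Section~\ref{sec:main} deduces the theorem. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app} proves every lemma used.

\section{Setup and Algorithms}
\label{sec:setup}

\subsection{Assumptions}

We work in the setting of \cite{YHP}. There the mixing matrix $W$ is also nonnegative and symmetric, but only the following properties are needed.

\begin{assumption}
\label{as:W}
The matrix $W\in\R^{n\times n}$ satisfies $W\one=W^\top\one=\one$ and $\lambda:=\norm{W-J}_2<1$.
\end{assumption}

\begin{assumption}
\label{as:f}
Each $\cY_i$ is a compact convex set of diameter $D>0$. For all $x,x'\in\R^d$ and $y,y'\in\cY_i$,
\begin{gather*}
\norm{\nabla f_i(x,y)-\nabla f_i(x',y')}\le L(\norm{x-x'}+\norm{y-y'}),\\
f_i(x,y')\le f_i(x,y)+\ip{\nabla_yf_i(x,y),y'-y}-\tfrac\mu2\norm{y'-y}^2.
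\end{gather*}
Moreover, $\Phi\ge\Phi^*$ for some $\Phi^*\in\R$.
\end{assumption}

Since $D>0$, these inequalities force $\kappa\ge1$. They also give the following standard version of Danskin's theorem; see \cite[Lemma 4.3]{LJJ}.

\begin{lemma}
\label{lem:danskin}
Under Assumption \ref{as:f}, the map $\hat y_i(x):=\arg\max_{y\in\cY_i}f_i(x,y)$ is $\kappa$-Lipschitz. The function $\Phi_i$ is differentiable, and $\nabla\Phi_i(x)=\nabla_xf_i(x,\hat y_i(x))$ is $2\kappa L$-Lipschitz.
\end{lemma}
\begin{proof}
See Appendix \ref{app:danskin}.
\end{proof}

At iteration $t$, agent $i$ draws $b$ stochastic gradients of $f_i$ at $(x_i^t,y_i^t)$. Let $\cF_t$ be the $\sigma$-algebra generated by all samples drawn before iteration $t$.

\begin{assumption}
\label{as:noise}
Given $\cF_t$, the $nb$ stochastic gradients of iteration $t$ are independent. Those of agent $i$ have mean $\nabla f_i(x_i^t,y_i^t)$ and mean squared error at most $\sigma^2$.
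\end{assumption}

\subsection{Algorithms}

Let $h_i^t$ and $q_i^t$ be the $x$-part and the $y$-part of the average of agent $i$'s $b$ stochastic gradients. DSGTA starts from given points $x_i^0\in\R^d$ and $y_i^0\in\cY_i$, sets $\bg^0=\bh^0$, and iterates with stepsizes $\eta_x,\eta_y>0$:
\begin{equation}
\label{eq:alg}
\begin{aligned}
\bx^{t+1}&=W(\bx^t-\eta_x\bg^t),\\
y_i^{t+1}&=\mathrm{Proj}_{\cY_i}(y_i^t+\eta_yq_i^t),\\
\bg^{t+1}&=W(\bg^t+\bh^{t+1}-\bh^t).
\end{aligned}
\end{equation}
DGTA is the case $\sigma=0$.\footnote{As printed, Algorithm 1 of \cite{YHP} uses $\bg^{t+1}=W\bg^t+\bh^{t+1}-\bh^t$. Our proof covers this update too: the only change is that $W^{t-k+1}$ becomes $W^{t-k}$ in the matrices $K_{t,k}$ of Appendix~\ref{app:cons}, and \eqref{eq:kernel} still holds.}

Write $v_i^t:=\nabla_xf_i(x_i^t,y_i^t)$ and $s^2:=\sigma^2/b$. The points $x_i^t,y_i^t$ are $\cF_t$-measurable. Given $\cF_t$, the estimates $h_i^t,q_i^t$ are unbiased, have variance at most $s^2$, and are independent across agents. Averaging \eqref{eq:alg} over the agents gives $\bar g^t=\bar h^t$ by induction. Hence
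\begin{equation}
\label{eq:avg}
\bar x^{t+1}=\bar x^t-\eta_x\bar h^t,\qquad |\bar h^t|^2\le|\bar v^t|^2+\frac{s^2}n.
\end{equation}
The gradients grow at most linearly, so by induction all iterates have finite second moments. Every expectation below is therefore finite.

\section{Preliminary Analysis}
\label{sec:pre}

Assumptions \ref{as:W}--\ref{as:noise} are in force throughout this section. Recall the bias $r_i^t=v_i^t-\nabla\Phi_i(\bar x^t)$. We measure the bias, the consensus error and the averaged direction by
\[
R:=\norm{\br}_T,\qquad X:=\norm{\Pi\bx}_T,\qquad H:=\norm{\bar h}_T,
\]
and we abbreviate
\[
\rho:=1-\lambda,\qquad \theta:=\frac{\kappa^2\eta_x}{\eta_y},\qquad \Delta_\Phi:=\Phi(\bar x^0)-\Phi^*.
\]

By \eqref{eq:avg}, the averaged iterate performs biased stochastic gradient descent on $\Phi$. The usual descent argument gives the first estimate.

\begin{lemma}
\label{lem:descent}
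We have
\[
\norm{\nabla\Phi(\bar x)}_T^2\le\frac{2\Delta_\Phi}{\eta_xT}+R^2+2\kappa L\eta_xH^2-\norm{\bar v}_T^2.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:descent}.
\end{proof}

It remains to control $R$. The ascent step keeps the bias small as long as the agents nearly agree and $\bar x^t$ moves slowly.

\begin{lemma}
\label{lem:bias}
If $\eta_y\le1/(2L)$, then
\[
R^2\le B_y+6\kappa^2L^2X^2+8\theta^2H^2,\qquad\text{where } B_y:=\frac{4L^2D^2}{\eta_y\mu T}+8\eta_y\kappa Ls^2.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:bias}.
\end{proof}

Conversely, the agents nearly agree as long as the bias is small and $\bar x^t$ moves slowly. This estimate does not depend on how the $y_i$ are updated.

\begin{lemma}
\label{lem:cons}
We have
\[
X^2\le B_x+\frac{20\eta_x^2}{\rho^4}\bigl(R^2+\kappa^2L^2\eta_x^2H^2\bigr),\qquad\text{where } B_x:=\frac{5|\Pi\bx^0|^2}{\rho T}+\frac{5\eta_x^2}{\rho^3}\Bigl(\frac{|\bv^0|^2}T+4s^2\Bigr).
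\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:cons}.
\end{proof}

\section{Main Results}
\label{sec:main}

Theorem~\ref{thm:main} combines the three estimates. Corollary~\ref{cor:original} recovers the theorem of \cite{YHP} as stated there, and Corollary~\ref{cor:complexity} gives the complexities.

\begin{theorem}
\label{thm:main}
Under Assumptions \ref{as:W}--\ref{as:noise}, run DSGTA with
\begin{equation}
\label{eq:steps}
\eta_y\le\frac1{2L},\qquad \eta_x\le\min\Bigl\{\frac{\rho^2}{16\kappa L},\ \frac{\eta_y}{5\kappa^2}\Bigr\}.
\end{equation}
Then, for every $T\ge1$ and $b\ge1$,
\begin{equation}
\label{eq:main}
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla\Phi(\bar x^t)}^2
&\le\frac{2\Delta_\Phi}{\eta_xT}+\frac{8L^2D^2}{\eta_y\mu T}+\frac{60\kappa^2L^2\norm{\Pi\bx^0}^2}{n\rho T}+\frac{60\eta_x^2\kappa^2L^2\norm{\bv^0}^2}{n\rho^3T}\\
&\quad+\Bigl(\frac{2\eta_x\kappa L}n+16\eta_y\kappa L+\frac{17\theta^2}n+\frac{240\eta_x^2\kappa^2L^2}{\rho^3}\Bigr)\frac{\sigma^2}b.
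\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Insert Lemma~\ref{lem:cons} into Lemma~\ref{lem:bias}. By \eqref{eq:steps}, we have $120\kappa^2L^2\eta_x^2/\rho^4\le\frac{120}{256}<\frac12$ and $\kappa L\eta_x=\theta\eta_y\mu\le\theta$. Thus
\[
R^2\le B_y+6\kappa^2L^2B_x+\tfrac12(R^2+\theta^2H^2)+8\theta^2H^2,
\]
that is, $R^2\le2B_y+12\kappa^2L^2B_x+17\theta^2H^2$. Lemma~\ref{lem:descent} now gives
\[
\norm{\nabla\Phi(\bar x)}_T^2\le\frac{2\Delta_\Phi}{\eta_xT}+2B_y+12\kappa^2L^2B_x+cH^2-\norm{\bar v}_T^2,\qquad c:=2\kappa L\eta_x+17\theta^2.
\]
By \eqref{eq:steps}, $c\le\frac18+\frac{17}{25}<1$. So \eqref{eq:avg} yields $cH^2-\norm{\bar v}_T^2\le cs^2/n$, and \eqref{eq:main} follows.
\end{proof}

\begin{corollary}[Theorem 4.1 of \cite{YHP}]
\label{cor:original}
Under Assumptions \ref{as:W}--\ref{as:noise}, run DSGTA with
\[
\eta_y\le\frac{\sqrt{1-\lambda^2}}{9(L+\mu)},\qquad
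\eta_x\le\min\Bigl\{\frac{(1-\lambda^2)^2}{120\sqrt3\,\kappa L},\ \frac{\eta_y}{8\sqrt6\,\kappa^2},\ \frac{(\eta_y\mu)^{1/4}(1-\lambda^2)}{50\kappa L}\Bigr\}.
\]
Then
\begin{equation}
\label{eq:original}
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla\Phi(\bar x^t)}^2
&\le\frac{2\Delta_\Phi}{\eta_xT}+\frac{16L^2D^2}{\eta_y\mu T}+\frac{600\kappa^2L^2\norm{\Pi\bx^0}^2}{n(1-\lambda^2)T}\\
&\quad+\frac{4800\eta_x^2\kappa^2L^2}{(1-\lambda^2)^3T}\Bigl(\frac{\norm{\bv^0}^2}n+\frac{\sigma^2}b\Bigr)+\frac{2\eta_x\kappa L\sigma^2}{nb}+\frac{48\eta_y\kappa L\sigma^2}b\\
&\quad+\Bigl[\frac1{n\eta_y^2\mu^2}+\frac{225}{(1-\lambda^2)^3}+\frac{54\eta_x^2\kappa^2L^2}{n(1-\lambda^2)\eta_y\mu}\Bigr]\frac{64\eta_x^2\kappa^2L^2\sigma^2}b.
\end{aligned}
\end{equation}
\end{corollary}

\begin{proof}
Since $1-\lambda^2\le2\rho$, these stepsizes satisfy \eqref{eq:steps}. In \eqref{eq:main}, use $1/\rho\le2/(1-\lambda^2)$ and $\theta=\eta_x\kappa L/(\eta_y\mu)$. Its eight terms then have the numerical coefficients
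\[
2,\quad 8,\quad 120,\quad 480,\quad 2,\quad 16,\quad 17,\quad 1920.
\]
The same terms appear in \eqref{eq:original} with the coefficients
\[
2,\quad 16,\quad 600,\quad 4800,\quad 2,\quad 48,\quad 64,\quad 14400.
\]
The two remaining terms of \eqref{eq:original} are nonnegative.
\end{proof}

\begin{corollary}[DGTA and mini-batch DSGTA]
\label{cor:complexity}
Under Assumptions \ref{as:W}--\ref{as:noise}, take $\eta_y=1/(2L)$ and $\eta_x=(10\kappa^2L+16\kappa L/\rho^2)^{-1}$. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla\Phi(\bar x^t)}^2\le\frac CT+\frac{10\kappa\sigma^2}b,
\]
where
\[
C:=\Bigl(20\kappa^2+\frac{32\kappa}{\rho^2}\Bigr)L\Delta_\Phi+16\kappa L^2D^2+\frac{60\kappa^2L^2\norm{\Pi\bx^0}^2}{n\rho}+\frac{\norm{\bv^0}^2}n.
\]
\end{corollary}

\begin{proof}
These stepsizes satisfy \eqref{eq:steps}. Substitute them into \eqref{eq:main}, using $2\kappa L\eta_x+17\theta^2\le1$, $240\eta_x^2\kappa^2L^2/\rho^3\le1$ and $8\kappa+2\le10\kappa$.
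\end{proof}

\begin{remark}
DGTA thus reaches accuracy $\varepsilon^2$ once $T\ge C/\varepsilon^2$. DSGTA does so once $T\ge2C/\varepsilon^2$ and $b\ge20\kappa\sigma^2/\varepsilon^2$. These are the $\cO(\kappa^2\varepsilon^{-2})$ iteration and $\cO(\kappa^3\varepsilon^{-4})$ sample complexities of \cite{YHP}, with a factor $(1-\lambda)^{-1/2}$ removed from the terms $\kappa^2L\Delta_\Phi$ and $\kappa L^2D^2$.
\end{remark}

\begin{remark}
A further rate for $b=1$ is stated in \cite[Corollary 4.1.2]{YHP}, with both stepsizes of order $T^{-1/2}$. For that choice the term $\theta^2\sigma^2/n$, which occurs in both \eqref{eq:main} and \eqref{eq:original}, does not tend to zero. That rate therefore does not follow from either bound, and we make no claim about it.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The convergence of DSGTA rests on a single feedback loop between the gradient bias and the consensus error. The first bound on $\eta_x$ in \eqref{eq:steps} makes the gain of this loop less than one. The second lets the descent of $\Phi$ pay for the motion of the maximizers. Together they give the theorem of \cite{YHP} in full.

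\appendix

\section{Proofs}
\label{app}

\subsection{Proof of Lemma \ref{lem:danskin}}
\label{app:danskin}

Drop the index $i$. The maximizers $y=\hat y(x)$ and $y'=\hat y(x')$ exist by compactness and are unique by strong concavity. Optimality gives $\ip{\nabla_yf(x,y),y'-y}\le0\le\ip{\nabla_yf(x',y'),y'-y}$. Together with strong concavity, this yields
\begin{align*}
\mu\norm{y'-y}^2&\le\ip{\nabla_yf(x,y)-\nabla_yf(x,y'),y'-y}\\
&\le\ip{\nabla_yf(x',y')-\nabla_yf(x,y'),y'-y}\le L\norm{x'-x}\,\norm{y'-y}.
\end{align*}
So $\hat y$ is $\kappa$-Lipschitz. Next,
\[
f(x',y)-f(x,y)\le f(x',y')-f(x,y)\le f(x',y')-f(x,y').
\]
The middle expression is $\Phi_i(x')-\Phi_i(x)$, and both outer ones equal $\ip{\nabla_xf(x,y),x'-x}+\cO(\norm{x'-x}^2)$. Hence $\nabla\Phi_i(x)=\nabla_xf(x,\hat y(x))$, which is Lipschitz with constant $L(1+\kappa)\le2\kappa L$. \qed

\subsection{Proof of Lemma \ref{lem:descent}}
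\label{app:descent}

By Lemma~\ref{lem:danskin} and \eqref{eq:avg},
\[
\Phi(\bar x^{t+1})\le\Phi(\bar x^t)-\eta_x\ip{\nabla\Phi(\bar x^t),\bar h^t}+\kappa L\eta_x^2\norm{\bar h^t}^2.
\]
Since $\E[\bar h^t\mid\cF_t]=\bar v^t$ and $\bar v^t-\nabla\Phi(\bar x^t)=\bar r^t$, we have $2\,\E\ip{\nabla\Phi(\bar x^t),\bar h^t}=|\nabla\Phi(\bar x^t)|^2+|\bar v^t|^2-|\bar r^t|^2$. With $|\bar r^t|\le|\br^t|$, this gives
\[
|\nabla\Phi(\bar x^t)|^2\le\frac2{\eta_x}\E\bigl[\Phi(\bar x^t)-\Phi(\bar x^{t+1})\bigr]+|\br^t|^2+2\kappa L\eta_x|\bar h^t|^2-|\bar v^t|^2.
\]
Average over $0\le t<T$ and use $\Phi(\bar x^T)\ge\Phi^*$. \qed

\subsection{Proof of Lemma \ref{lem:bias}}
\label{app:bias}

Put $a:=\eta_y\mu\le\frac12$ and $e_i^t:=y_i^t-\hat y_i(\bar x^t)$. Fix $i$ and $t$, and abbreviate $\phi:=f_i(\bar x^t,\cdot)$, $y:=y_i^t$, $y^+:=y_i^{t+1}$ and $\hat y:=\hat y_i(\bar x^t)$. The projection inequality $\ip{y+\eta_yq_i^t-y^+,\hat y-y^+}\le0$ can be rewritten as
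\begin{equation}
\label{eq:proj}
\norm{y^+-\hat y}^2\le\norm{y-\hat y}^2-\norm{y^+-y}^2+2\eta_y\ip{q_i^t,y^+-\hat y}.
\end{equation}
Split $q_i^t=\nabla\phi(y)+w+\nu$, where $\nu:=q_i^t-\nabla_yf_i(x_i^t,y)$ is the sampling noise and $\norm{w}\le L\norm{x_i^t-\bar x^t}$. Smoothness, strong concavity and the optimality of $\hat y$ on $\cY_i$ give
\begin{align*}
\ip{\nabla\phi(y),y^+-y}&\le\phi(y^+)-\phi(y)+\tfrac L2\norm{y^+-y}^2,\\
\ip{\nabla\phi(y),y-\hat y}&\le\phi(y)-\phi(\hat y)-\tfrac\mu2\norm{y-\hat y}^2,\\
0&\le\phi(\hat y)-\phi(y^+)-\tfrac\mu2\norm{y^+-\hat y}^2.
\end{align*}
Their sum, with $\eta_yL\le\frac12$, gives the first line below. The other two lines are Young's inequality.
\begin{align*}
2\eta_y\ip{\nabla\phi(y),y^+-\hat y}&\le\tfrac12\norm{y^+-y}^2-a\norm{y-\hat y}^2-a\norm{y^+-\hat y}^2,\\
2\eta_y\ip{w,y^+-\hat y}&\le a\norm{y^+-\hat y}^2+a\kappa^2\norm{x_i^t-\bar x^t}^2,\\
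2\eta_y\ip{\nu,y^+-\hat y}&\le\tfrac12\norm{y^+-y}^2+2\eta_y^2\norm{\nu}^2+2\eta_y\ip{\nu,y-\hat y}.
\end{align*}
Insert these into \eqref{eq:proj}. As $y-\hat y=e_i^t$ is $\cF_t$-measurable, $\ip{\nu,y-\hat y}$ has mean zero. Therefore
\[
\E\norm{y^+-\hat y}^2\le(1-a)\E\norm{e_i^t}^2+a\kappa^2\E\norm{x_i^t-\bar x^t}^2+2\eta_y^2s^2.
\]

By Lemma~\ref{lem:danskin} and \eqref{eq:avg}, $\norm{e_i^{t+1}}\le\norm{y^+-\hat y}+\kappa\eta_x\norm{\bar h^t}$. Apply Young's inequality in the form $(1-\frac a2)(\alpha+\beta)^2\le\alpha^2+\frac2a\beta^2$, and average over $i$:
\[
\Bigl(1-\frac a2\Bigr)\bigl(|\be^{t+1}|^2-|\be^t|^2\bigr)+\frac a2|\be^t|^2\le a\kappa^2|\Pi\bx^t|^2+2\eta_y^2s^2+\frac{2\kappa^2\eta_x^2}a|\bar h^t|^2.
\]
Now average over $0\le t<T$. The first term telescopes and $|\be^0|\le D$, so
\[
\norm{\be}_T^2\le\frac{2D^2}{aT}+2\kappa^2X^2+\frac{4\eta_ys^2}\mu+\frac{4\kappa^2\eta_x^2}{a^2}H^2.
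\]
Finally, the formula for $\nabla\Phi_i$ gives $\norm{r_i^t}\le L(\norm{x_i^t-\bar x^t}+\norm{e_i^t})$, whence $R^2\le2L^2X^2+2L^2\norm{\be}_T^2$. The lemma follows because $2+4\kappa^2\le6\kappa^2$ and $\kappa L\eta_x/a=\theta$. \qed

\begin{remark}
\label{rem:feasible}
The argument in \cite[Appendix A.2]{YHP} uses $\phi(z)\le\phi(\hat y)$ at the unprojected point $z=y+\eta_yq_i^t$, which need not lie in $\cY_i$. This inequality fails for $\phi(y)=-(y-2)^2/2$, $\cY_i=[0,1]$, $y=\hat y=1$ and exact gradients. The proof above compares $\hat y$ with the feasible point $y^+$ instead.
\end{remark}

\subsection{Proof of Lemma \ref{lem:cons}}
\label{app:cons}

The two linear recursions in \eqref{eq:alg} have the solutions
\[
\bx^t=W^t\bx^0-\eta_x\sum_{j=0}^{t-1}W^{t-j}\bg^j,\qquad
\bg^j=W^j\bh^0+\sum_{k=1}^jW^{j-k+1}(\bh^k-\bh^{k-1}).
\]
Substitute the second into the first and multiply by $\Pi$. Writing $\bh^k=\bv^k+\bz^k$ and $\bz^{-1}:=0$, we get
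\begin{equation}
\label{eq:unroll}
\Pi\bx^t=\Pi W^t\bx^0-\eta_xK_{t,0}\bv^0-\eta_x\sum_{k=0}^{t-1}K_{t,k}(\bz^k-\bz^{k-1})-\eta_x\sum_{k=1}^{t-1}K_{t,k}(\bv^k-\bv^{k-1}),
\end{equation}
where $K_{t,0}:=t\,\Pi W^t$ and $K_{t,k}:=(t-k)\Pi W^{t-k+1}$ for $1\le k<t$. Put $c_m:=m\lambda^m$. Since $\Pi W^m=(W-J)^m\Pi$ and $c_m\le\lambda+\dots+\lambda^m\le1/\rho$, we have
\begin{equation}
\label{eq:kernel}
\norm{K_{t,k}}_2\le c_{t-k},\qquad \sum_{m\ge0}c_m\le\frac1{\rho^2},\qquad \sum_{m\ge0}c_m^2\le\frac1{\rho^3}.
\end{equation}
We bound each term of \eqref{eq:unroll} in the norm $\norm{\cdot}_T$.

\emph{Initial terms.} At time $t$, their $|\cdot|$-norms are at most $\lambda^t|\Pi\bx^0|$ and $\eta_xc_t|\bv^0|$. They therefore contribute at most $|\Pi\bx^0|/\sqrt{\rho T}$ and $\eta_x|\bv^0|/\sqrt{\rho^3T}$.

\emph{Noise.} The $\bz^k$ are martingale differences with $|\bz^k|\le s$, and the $K_{t,k}$ are deterministic. So each of the two sums $\sum_kK_{t,k}\bz^k$ and $\sum_kK_{t,k}\bz^{k-1}$ has orthogonal summands, and its $|\cdot|$-norm is at most $s\rho^{-3/2}$ by \eqref{eq:kernel}. The noise contributes at most $2\eta_xs\rho^{-3/2}$.

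\emph{Gradient increments.} Since $v_i^k=\nabla\Phi_i(\bar x^k)+r_i^k$, Lemma~\ref{lem:danskin} and \eqref{eq:avg} give
\[
|\bv^k-\bv^{k-1}|\le|\br^k|+|\br^{k-1}|+2\kappa L\eta_x|\bar h^{k-1}|.
\]
Convolution with $(c_m)$ is a weighted sum of shifts, so it multiplies the $\ell^2$ norm of a scalar sequence by at most $\sum_mc_m\le\rho^{-2}$. Only indices $1\le k<T$ occur, so the last term of \eqref{eq:unroll} contributes at most $\eta_x\rho^{-2}(2R+2\kappa L\eta_xH)$.

Altogether,
\[
X\le\frac{|\Pi\bx^0|}{\sqrt{\rho T}}+\frac{\eta_x|\bv^0|}{\sqrt{\rho^3T}}+\frac{2\eta_xs}{\rho^{3/2}}+\frac{2\eta_xR}{\rho^2}+\frac{2\kappa L\eta_x^2H}{\rho^2}.
\]
The square of a sum of five numbers is at most five times the sum of their squares, which proves the lemma. \qed

\end{document}
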